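# Multi-Task Dynamic Pricing in Credit Markets: The Price of Not Knowing the Similarity Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dealer quotes $M$ securities over $T$ rounds. Requests for different securities are interleaved, and the best rival quote is disclosed only after a win. Known multi-task guarantees for this problem fix one notion of similarity and hold up to constant factors. We compete instead with an oracle that is told the unordered list of all $M$ parameter vectors and then prices optimally. In fixed dimension $d\ge2$ and for $T\le M^{1+2/d-\varepsilon}$, one policy matches this oracle on every list, with leading constant one, up to an additive $M/(\log M)^{2+o(1)}$. This rate is optimal once $T\ge CM\log^2M$. It is caused by censoring and interleaving together: without either one, the loss falls to $M^{1-c}$. The horizon exponent $1+2/d$ is also sharp.

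## 1. Introduction

A corporate bond dealer answers requests for quote (RFQs) on tens of thousands of securities, most of which trade rarely. On European platforms only the winner learns the best competing quote [5], so a lower price buys information as well as volume. With little data on each bond, the dealer must borrow from the others.

Javanmard, Ji and Xu [11] model this as multi-task pricing. The best competitor's yield is linear in $d$ features, with one parameter vector per security, and all vectors lie within an unknown distance $\delta_{\max}$ of a common center. Their Two-Stage Multi-Task (TSMT) policy has regret $\widetilde O(\min\{\delta_{\max}^2T+d,\,Md\})+O(Md)$.

A radius is only one description of similarity. Bonds may cluster by issuer, follow a few factors or include outliers, and the experiments in [11] already add a sector level. Moreover, when each bond is requested only a few times, every policy has regret $O(M)$. The benefit of sharing then lies in the leading constant.

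### 1.1 The research question, our result and contributions

> *Can one policy, told nothing about how the securities are related, do as well as the best policy designed for the true market? How much must it lose?*

We call the worst-case excess regret over the oracle, minimized over policies, the *price of adaptation*. With $n=T/M$ requests per security, we prove the following.

| Feedback and arrivals | Range | Price of adaptation |
|---|---|---|
| Censored, interleaved | $C\log^2M\le n\le M^{2/d-\varepsilon}$ | $M/(\log M)^{2+o(1)}$ |
| Censored, interleaved | $n\ge M^{2/d+\varepsilon}$ | of order $M\log n$ |
| Uncensored, interleaved | $n\le M^{2/d-\varepsilon}$ | at most $M^{1-c}$ |
| Censored, one security at a time | $n\le M^{2/d-\varepsilon}$ | at most $M^{1-c}$ |

The upper bound in the first row also holds for smaller $n$.

The logarithmic rate arises as follows. The value of seeing a rival's quote depends on fine details of the cross-section of parameters, and these matter only after many requests. When the first quotes are due, only about $\log M$ moments of the cross-section can be learned. They suffice to plan about $\log^2M$ requests ahead. We prove that ignoring everything beyond $k$ requests costs $\widetilde O(1/k)$ per security, and that a loss of this size can be forced.

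### 1.2 Related literature

**Dynamic pricing and multi-task learning.** Our model is that of [11], which builds on [12] and [4]. Zhang, Chen and Yan [25] obtain minimax rates for transfer between markets under sparse or smooth shifts. Each of these results concerns a specified structure and holds up to multiplicative factors.

**Meta-learning.** Bastani, Simchi-Levi and Zhu [1] and Kveton et al. [16] learn a parametric prior from successive tasks and compete with Thompson sampling. More general priors are treated in [19, 22], with training tasks that precede deployment. Our benchmark is the optimal policy, and our parameters are arbitrary. In this setting the interleaving emphasized in [11] changes the rate.

**Compound decisions.** The oracle comes from the program of Robbins [20] and Hannan and Robbins [9]; see [6, 7, 10, 13] for later work. There the data do not depend on the decisions. Here prices determine what is observed, so the oracle solves a control problem whose solution must be learned while it is being used.

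**Censored feedback.** Han, Zhou and Weissman [8] study one-sided feedback in first-price auctions. In the censored newsvendor problem, Lariviere and Porteus [17] identify the incentive to buy information, and Besbes, Chaneton and Moallemi [2] find that it is small for conjugate families. Proposition 4.4 quantifies it for every prior in the pricing model.

We borrow the averaged mixture estimator of Yang and Barron [24], moment matching [18], sampled dynamic programming [15, 21], and the comparison of permuted and independent samples through types [23].

### 1.3 Organization and notations

Section 2 gives the model, and Section 3 the policy and the results. Sections 4 and 5 prove the upper and lower bounds. Technical proofs and standard facts are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\Phi,\phi$ for the standard normal distribution function and density, $\mathcal W$ for the 1-Wasserstein distance, and $\ell_s=\log(es)$. The variance of a law on $\mathbb R^d$ is the trace of its covariance. Constants $c,C>0$, and those in $\lesssim$, depend only on $d,W,\sigma,\underline u,\kappa,\varepsilon$, introduced below. Throughout, $M$ exceeds such a constant.

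## 2. The Problem Setup

**Context and competitor's offer.** In round $t\le T$ a security $Z_t$ is drawn uniformly from $[M]$, and a context $\omega_t=(x_t,\gamma_t,u_t)$ is drawn from an unknown law $\mathcal P$. The context consists of:

- a feature vector with $|x_t|\le1$;
- a cost $\gamma_t\in[0,1]$;
- a nonincreasing price-to-yield map $u_t:[0,1]\to[\underline u,\infty]$ with $u_t(0)=\infty$.

The map $u_t$ is $V_t^{-1}$ in [11], with the price cap normalized to one. The best competitor's yield is
$$y_t=b_t+\epsilon_t,\qquad b_t=\langle\theta^{Z_t},x_t\rangle,\qquad \epsilon_t\sim\mathcal N(0,\sigma^2).$$
All draws are independent. The parameters $\boldsymbol\theta=(\theta^1,\dots,\theta^M)$ are arbitrary points of $\Theta=[-W,W]^d$. The dealer knows $M,T,W,\sigma,\underline u$.

**Feedback and reward.** The dealer sees $(Z_t,\omega_t)$ and quotes $p_t\in[0,1]$. If $y_t\le u_t(p_t)$, the dealer wins, earns $p_t-\gamma_t$ and observes $y_t$. Otherwise the dealer learns only that the RFQ was lost. Suppressing the context, put
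$$r(p,b)=(p-\gamma)\,\Phi\Big(\frac{u(p)-b}{\sigma}\Big),\qquad \operatorname{gap}(p,b)=r(p^\star(b),b)-r(p,b),$$
where $p^\star(b)$ maximizes $r(\cdot,b)$. We call $b$ the index, and always take $|b|\le W\sqrt d$.

**Regret and the oracle.** The regret of a policy $\pi$ is $\operatorname{Reg}(\pi,\boldsymbol\theta)=\mathbb E\sum_{t\le T}\operatorname{gap}(p_t,b_t)$. Define
$$\operatorname{OPT}(\boldsymbol\theta)=\inf_\pi\frac1{M!}\sum_{\varsigma\in S_M}\operatorname{Reg}\big(\pi,(\theta^{\varsigma(1)},\dots,\theta^{\varsigma(M)})\big).$$

**Remark 2.1 (What the oracle knows).** The oracle knows $\mathcal P$ and every parameter vector. It lacks only their assignment to securities. Equivalently, $\operatorname{OPT}(\boldsymbol\theta)$ is the least regret at $\boldsymbol\theta$ among policies that treat security labels symmetrically. These include pooling, individual learning, TSMT and clustering methods, even when tuned to the true list.

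## 3. The Pilot-and-Plan Pricing Policy

Number the RFQs of one security by $s=1,2,\dots$. The bit $\chi_s=\mathbf 1\{y_s\le\underline u\}$ is observed at every price, and has mean $\psi(b_s)$, where $\psi(b)=\Phi((\underline u-b)/\sigma)$. Let $\hat\theta_s$ minimize over $\Theta$ the convex function of $\vartheta$ with gradient
$$\sum_{i<s}\big(\chi_i-\psi(\langle\vartheta,x_i\rangle)\big)x_i .$$
Put $\hat b_s=\langle\hat\theta_s,x_s\rangle$. We call $p^\star(\hat b_s)$ the *plug-in price*.

Fix $\varepsilon\in(0,2/d]$ and set
$$\eta=M^{-\varepsilon/12},\quad h=M^{\varepsilon/4-1/d},\quad N_1=\lceil\eta^2M\rceil,\quad N_0=\lceil\eta^3M\rceil,$$
$$D=\Big\lfloor\frac{\varepsilon\log M}{100d\log\log M}\Big\rfloor,\qquad k=\Big\lfloor\frac{D^2}{\log^2D}\Big\rfloor .$$
Let $[\theta]$ denote rounding to a grid in $\Theta$ with mesh $h$ and $K$ points. When $n\le M^{2/d-\varepsilon}$,
$$K\lesssim\eta^6M,\qquad \max(1,n)\,h^2\le\eta^6. \tag{1}$$

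Let $J_s$ be the interval of indices within $(\eta s)^{-1/2}$ of $\hat b_s$. The *probing price* is $0$ for $s\le1/\eta$, and $\min_{b\in J_s}p^\star(b)$ afterwards. A *probing record* lists the contexts and feedback obtained at these prices.

For a record $o$ and a prior $H$, let $f_H(o)$ be the likelihood of the feedback, integrated against $H$. It does not involve $\mathcal P$. Let $\mathcal G$ be the set of priors on the grid with weights in $M^{-1}\mathbb Z$, so that $|\mathcal G|\le(M+1)^K$. From probing records $o_1,\dots,o_{N_0}$ of length $s$, form
$$\bar H_m=\frac{\sum_{H\in\mathcal G}H\prod_{i\le m}f_H(o_i)}{\sum_{H\in\mathcal G}\prod_{i\le m}f_H(o_i)},\qquad \hat G_s=\frac1{N_0}\sum_{m=0}^{N_0-1}\bar H_m. \tag{2}$$

**Algorithm 1 (Pilot-and-Plan).**

1. **Contexts.** Store the contexts of the first $k^{11}$ rounds, quoting arbitrarily.
2. **Pilots.** Choose $N_1$ pilot securities uniformly at random. Quote probing prices for them from round $k^{11}+1$ on. For each $s$, compute $\hat G_s$ from the first $N_0$ pilots to complete $s$ RFQs.
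3. **Plan.** Call the other securities *regular*. Until round $t_0=k^{11}+\lceil M/k\rceil$, quote them arbitrarily and discard their data. Then compute the $k$-step plan of Lemma 4.7 for the prior $\hat G_{dD}$. If this prior is not yet available, use plug-in prices for all regular securities from then on.
4. **Regular securities.** Price the first $k$ RFQs after $t_0$ by the plan. At RFQ $s>k$, quote the plug-in price if $\hat G_s$ is not yet available. Otherwise:
   - Draw an integer $i$ uniformly from $(s-\eta s,s]$.
   - Compute the posterior mean $\hat m_i$ of $\psi(\langle\theta,x_s\rangle)$ from the prior $\hat G_s$ and the security's first $i-1$ RFQs.
   - Project $\psi^{-1}(\hat m_i)$ onto $J_s$ to obtain $\tilde b_s$, and quote $p^\star(\tilde b_s)$.

We make two assumptions, with a constant $\kappa>0$.

**Assumption 3.1.** $\mathbb E[xx^\top]\succeq\kappa I$.

**Assumption 3.2.** For every context, the win probability is $C^3$ in $(p,b)$, with partial derivatives of orders one to three bounded by $1/\kappa$. Moreover, $|\partial_pr|\le\kappa$ implies $\partial_p^2r\le-\kappa$.

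For a smooth compact family of contexts, Assumption 3.2 says that every stationary price is a nondegenerate maximum. The yield and noise conditions of [11] serve the same purpose.

**Theorem 3.3.** Under Assumptions 3.1 and 3.2, let $d\ge2$ and $T\le M^{1+2/d-\varepsilon}$. For every $\boldsymbol\theta\in\Theta^M$,
$$\operatorname{Reg}(\text{Algorithm 1},\boldsymbol\theta)\le\operatorname{OPT}(\boldsymbol\theta)+C\,\frac{M(\log\log M)^{10}}{\log^2M}.$$

The regret of any policy, averaged over relabelings, is at least $\operatorname{OPT}$. This gives the following.

**Corollary 3.4.** Up to the same additive term, Algorithm 1 attains the minimax regret over every subset of $\Theta^M$ closed under relabeling. It also attains the Bayes regret under every exchangeable prior.

The next theorem shows that both the rate and the horizon are sharp.

**Theorem 3.5.** For each $d\ge2$ there are constants $W,\sigma,\underline u,\kappa$ for which the following hold, with context laws satisfying Assumptions 3.1 and 3.2. The policy may know the context law.

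(a) If $T\ge CM\log^2M$, there is a context law, depending on $M$, under which every policy $\pi$ has
$$\sup_{\boldsymbol\theta}\big[\operatorname{Reg}(\pi,\boldsymbol\theta)-\operatorname{OPT}(\boldsymbol\theta)\big]\ge\frac{cM}{(\log M)^2(\log\log M)^{18}}.$$

(b) There is a context law under which this supremum is at least $cM\log(T/M^{1+2/d})-CM$, for every policy and every $T\ge M^{1+2/d}$.

### 3.1 Discussion I: adaptation versus benchmarks

Corollary 3.4 covers the ball of radius $\delta_{\max}$, clusters, low-rank and sparse deviations, and outliers, all with one policy. Whenever the optimal regret is at least $cM$, the policy attains it up to a factor $1+o(1)$.

For $n\ge M^{2/d+\varepsilon}$, Theorem 3.5(b) gives a loss of order $M\log n$. Individual learning with plug-in prices already has regret of that order.

The logarithmic rate needs both features of the market in [11].

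**Proposition 3.6.** Under the hypotheses of Theorem 3.3, change the market, for both dealer and oracle, in one of two ways:

(a) every $y_t$ is disclosed; or

(b) securities arrive in uniformly random order, each for $n$ consecutive rounds.

Then some policy has regret at most $\operatorname{OPT}(\boldsymbol\theta)+M^{1-c}$ for every $\boldsymbol\theta$.

### 3.2 Discussion II: proof challenges

1. The oracle couples all securities. Lemma 4.5 reduces it to a Bayesian problem for one security.
2. The prior in that problem cannot be learned before it is needed. We must show that early prices depend only weakly on the distant future, for priors with no regularity. Lemma 4.3 does this by showing that one missed quote costs $\widetilde O(s^{-2})$ at the $s$-th RFQ.
3. The lower bound must detect an effect of size about $1/\log^2M$ in a control problem that we cannot solve. We make censoring rare, so that this effect dominates the errors from later exploration.

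## 4. Proof of the Main Theorem

We first describe the problem for one security with parameter $\theta\sim G$. Its *clock* is the sequence of rounds in which it is requested, and $N$ is the number of these up to $T$. A *rule* chooses $p_s$ from the contexts so far, earlier feedback, the clock so far and independent randomization.

Let $\mathcal F_s$ be generated by the clock, the randomization, and the contexts and feedback of the first $s-1$ RFQs. Let $\nu_s$ be the law of $\theta$ given $\mathcal F_s$, and $v_s$ its variance. Thus $\nu_s$ is $G$ reweighted by the likelihood.

Write $r^\nu(p)=\int r(p,\langle\theta,x\rangle)\,d\nu$. Its smallest maximizer $p^\nu$ is the *greedy price*. By convention, all rules are greedy for $s>N$. Define
$$\rho_s=\mathbb E\big[\operatorname{gap}(p^{\nu_s},b_s);\,s\le N\big],\qquad g_s=\mathbb E\big[r^{\nu_s}(p^{\nu_s})-r^{\nu_s}(p_s)\big]\ge0 .$$
The regret over the first $k$ RFQs is $R_k=\sum_{s\le k}(\rho_s+g_s)$. Let $B_k(G)$ be its infimum over rules, and drop the subscript when $k=\infty$.

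Call an RFQ *uncontested* if $u\equiv\infty$. Then the price $1$ is optimal and $y$ is always observed. Let $q$ be an upper bound on the probability that an RFQ is contested. Theorem 3.3 uses only $q=1$.

The next seven statements are proved in Appendix A. In them, $k$ and $D$ are arbitrary positive integers.

**Lemma 4.1 (Individual estimation).** For every $\theta$ and $z>0$, $\Pr_\theta(|\hat\theta_s-\theta|>z)\le Ce^{-csz^2}$. Consequently $\mathbb Ev_s^m\lesssim s^{-m}$ for each fixed $m\ge1$.

**Lemma 4.2 (Prices).** There is a constant $v_0>0$ with the following properties.

(a) If $\nu$ has variance at most $v_0$, then $r^\nu(p^\nu)-r^\nu(p)\ge c(p-p^\nu)^2$.

(b) For such $\nu$ and any $\nu'$, we have $|p^\nu-p^{\nu'}|\lesssim\mathcal W(\nu,\nu')$ and $r^\nu(p^\nu)-r^\nu(p^{\nu'})\lesssim\mathcal W(\nu,\nu')^2$.

(c) If $\nu$ has variance $v$ and mean index $\bar b$, then $r^\nu(p^\nu)-r^\nu(p^\star(b))\lesssim v^2+(b-\bar b)^2$.

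(d) For $0<\zeta\le1$, $\operatorname{gap}(p,b')\le(1+\zeta)\operatorname{gap}(p,b)+C(b-b')^2/\zeta$.

In particular, the plug-in price has expected gap $\lesssim q/s$, for every $\theta$.

**Lemma 4.3 (Cost of a missed quote).** Run rules $\pi,\pi'$ on the same parameter, contexts, yields, clock and randomization. Let $\nu_s^\vee$ be the posterior given both histories, and define $\rho_s^\vee$ from it.

(a) Let $\Delta_s$ be the expected number of RFQs before $s$ that $\pi$ loses and $\pi'$ wins. Then, for $\pi$,
$$\mathbb E\,\mathcal W(\nu_s,\nu_s^\vee)^2\lesssim\frac{\ell_s^2}{s^2}(\Delta_s+s^{-2}),\qquad 0\le\rho_s-\rho_s^\vee\lesssim\frac{q\ell_s^2}{s^2}(\Delta_s+s^{-2}).$$

(b) Let $\pi'$ be greedy after RFQ $j\ge1$. Suppose that $j=1$, or that the rules agree on the first $j$ RFQs. Let $\Xi_s$ be the expected number of RFQs in $(j,s)$ won by exactly one rule. Then
$$\Xi_s\lesssim q\ell_s^4+\sum_{j<i<s}\sqrt{q\,g_i(\pi)} .$$

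**Proposition 4.4 (Short plans suffice).** Let $L_k(G)$ be the regret that the always-greedy rule incurs after RFQ $k$, and put $\delta_k=q(q+1/k)\ell_k^6/k$. For every prior and every horizon,
$$|B(G)-B_k(G)-L_k(G)|\lesssim\delta_k .$$
If a rule has $R_k\le B_k(G)+\zeta$ and $\sum_{s>k}g_s\le\zeta$, then $R\le B(G)+C(\delta_k+\zeta)$.

Lemmas 4.1 and 4.3 (for $s\ge2$) and Proposition 4.4 remain valid, with the same proofs, if we fix the round, context and price of the first RFQ. The greedy rule then starts at the second RFQ.

**Lemma 4.5 (The oracle decouples).** Let $G$ be the empirical law of $\boldsymbol\theta$. Under the hypotheses of Theorem 3.3,
$$\operatorname{OPT}(\boldsymbol\theta)\ge MB(G)-C\sqrt\eta\,M\log^2M .$$

**Lemma 4.6 (Moments).** Let $P_G^k$ be the law of $k$ uncensored observations $(\omega_s,y_s)$ of one security. Suppose the moments of $G$ and $H$, of degree below $D$ in each coordinate, differ by at most $\zeta$. Then
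$$\operatorname{TV}(P_G^k,P_H^k)\le C^D\zeta+Ck^d\exp\big(-c\min\{D,D^2/k\}\big).$$

**Lemma 4.7 (Planning).** From a prior $H$ and $k^{11}$ independent contexts, one can construct a rule with $\mathbb ER_k\le B_k(H)+C/k$ under $H$, without knowing $\mathcal P$.

We now prove Theorem 3.3. The algorithm is symmetric in the labels, so we may assign the parameters by a uniformly random permutation. Extend the arrival sequence beyond $T$. Let $\mathcal I$ collect the stored contexts, the pilots' identities, parameters, contexts and yields, and the order in which pilots take turns. The plan and all $\hat G_s$ are functions of $\mathcal I$.

Given $\mathcal I$, a regular security has parameter law $G'$, the empirical law of the regular parameters. Its clock is independent of $\mathcal I$. Which past rounds went to pilots can be simulated from its clock so far and independent randomization. Its prices therefore form a rule for the prior $G'$ and horizon $T-t_0$.

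**1. Overhead.** The first $t_0$ rounds cost $O(M/k)$. By Lemmas 4.1 and 4.2, each pilot costs $O(\eta^{-1}\log M)$. All pilots together cost $O(\eta M\log M)$.

A pilot completes $dD$ RFQs by round $t_0$ with probability at least
$$\tfrac14(kdD)^{-dD}\ge\tfrac14M^{-3\varepsilon/100}\ge4\eta .$$
These events are negatively correlated. By Chebyshev's inequality, $\hat G_{dD}$ is late with probability $O(1/(\eta^3M))$. On that event the plug-in prices cost $O(M\log M)$, which contributes $o(M/k)$. We may therefore analyze the version of the algorithm that always has the plan at $t_0$.

**2. Estimating the prior.** Let $\mathrm{KL}_s$ be the divergence $\mathrm{KL}(\cdot\|\cdot)$ between the laws of a length-$s$ probing record under $G'$ and under $\hat G_s$. Let $o$ be the probing record that a given regular security would produce. Then $o,o_1,\dots,o_{N_0}$ are exchangeable.

The rounded law $[G]$ belongs to $\mathcal G$. By Jensen's inequality and telescoping in (2),
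$$\mathbb E\log\frac{f_{[G]}(o)}{f_{\hat G_s}(o)}\le\frac1{N_0}\sum_{m<N_0}\mathbb E\log\frac{f_{[G]}(o_{m+1})}{f_{\bar H_m}(o_{m+1})}\le\frac{\log|\mathcal G|}{N_0}.$$
Also $(M-N_1)G'\le MG$ as measures. Revealing the rounded parameter and applying the chain rule gives
$$\mathbb E\log\frac{f_{G'}(o)}{f_{[G]}(o)}\le\log\frac M{M-N_1}+Csh^2 .$$
Adding these bounds and using (1),
$$\mathbb E\,\mathrm{KL}_s\lesssim\eta^2+sh^2. \tag{3}$$

**3. The first $k$ RFQs.** Probing records of length $dD\le1/\eta$ are uncensored. Given $\theta$, the vectors $(\mathbb Exx^\top)^{-1}x_sy_s$ are independent, with mean $\theta$ and bounded second moment. Products of their coordinates estimate each monomial in Lemma 4.6 without bias, with second moment at most $C^D$.

By fact (B2), the relevant moments of $G'$ and $\hat G_{dD}$ differ by at most $C^D\sqrt{\mathrm{KL}_{dD}}$. Since $C^D=M^{o(1)}$ and $D^2/k\ge\log^2D$, Lemma 4.6 and (3) give
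$$\mathbb E\operatorname{TV}\big(P^k_{G'},P^k_{\hat G_{dD}}\big)\lesssim k^{-2}.$$
The reward of any rule over $k$ RFQs is bounded by $k$ and is a randomized function of the uncensored observations. Lemma 4.7 therefore yields $\mathbb E[R_k-B_k(G')]\lesssim1/k$.

**4. Later RFQs.** By symmetry, a regular security reaches RFQ $s$ before $N_0$ pilots do with probability at most $N_0/(N_1+1)\lesssim\eta$. This event depends only on arrivals. The plug-in fallback thus adds $O(\eta/s)$ to $\mathbb Eg_s$.

Otherwise put $m_i=\int\psi(\langle\theta,x_s\rangle)\,d\nu_i$, and let $\bar b_s$ be the mean index under $\nu_s$. Taylor's formula gives $|\psi^{-1}(m_s)-\bar b_s|\lesssim v_s$. By Lemma 4.2(c), the loss relative to the greedy price is at most a constant times
$$v_s^2+\operatorname{dist}(\bar b_s,J_s)^2+(m_s-m_i)^2+(m_i-\hat m_i)^2 .$$
We bound the four terms conditionally on the arrivals.

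- The first has mean $O(s^{-2})$.
- The second is at most $\eta s(\bar b_s-\hat b_s)^4$, which has mean $O(\eta/s)$.
- For the third, fix the randomization. Let $a_i\lesssim1/i$ be the expected variance of $\psi(\langle\theta,x\rangle)$ under $\nu_i$, for a fresh $x$. By the martingale property the term has mean $a_i-a_s$. Each increment $a_j-a_{j+1}\ge0$ is used by at most $2\eta j$ values of $s$. The sum over $s\le T$ is at most $2\eta\sum_{j\le T}a_j\lesssim\eta\log M$.
- For the fourth, note that every price we quote is at least the probing price. Our history is therefore a randomized function of the probing record. Data processing, the chain rule and Pinsker's inequality for the bits $\chi_i$ give
$$2\sum_{i\le s}\mathbb E\big[(m_i-\hat m_i)^2\mid\mathcal I\big]\le\mathrm{KL}_s .$$
Averaging over the random index bounds the term by $\mathrm{KL}_s/(\eta s)$.

Summing over $k<s\le N$ and using (1) and (3),
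$$\mathbb E\sum_{s>k}g_s\lesssim\frac1k+\eta\log M. \tag{4}$$

**5. Conclusion.** By Proposition 4.4, each regular security has expected regret at most $\mathbb EB(G')+C\ell_k^6/k$. Shortening the horizon does not increase $B$. Since regrets are nonnegative, $(M-N_1)B(G')\le MB(G)$.

The total regret is thus at most $MB(G)+CM\ell_k^6/k$. Lemma 4.5 and the bound $\ell_k^6/k\lesssim(\log\log M)^{10}/\log^2M$ finish the proof. ∎

## 5. Proof of the Lower Bounds

Take $W=4$, $\sigma=1/100$, $\underline u=1$ and $\gamma=0$. Let $x$ be uniform on the coordinate vectors $e_1,\dots,e_d$. Independently, with probability $q$ the bond pays $2$ in one year, so $u(p)=2/p-1$. Otherwise it pays $2$ immediately, and the RFQ is uncontested.

For a contested RFQ, with $z=(2/p-1-b)/\sigma$,
$$\partial_pr=\Phi(z)-\frac{2\phi(z)}{\sigma p},\qquad\partial_p^2r=-\frac{4z\phi(z)}{\sigma^2p^3},\qquad\partial_b\partial_pr=-\frac{\phi(z)}\sigma\Big(1+\frac{2z}{\sigma p}\Big).$$
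At a stationary price $\phi(z)/\Phi(z)\le\sigma/2$. Hence $z>0$, and the last two derivatives are negative. The win probability is smooth up to $p=0$, where $\partial_pr=1$. By compactness, both assumptions hold uniformly in $q$.

The formulas also show that $p^\star(b)=1$ for $|b|\le1/2$. For $b\in[2,3]$, the optimal price is interior and $dp^\star/db\le-c$.

### 5.1 Proof of Theorem 3.5(a)

In this subsection set
$$D=\lceil C_0\log M\rceil,\qquad k=\lfloor D^2/\log^2D\rfloor,\qquad q=(\log D)^{-9},$$
with $C_0$ a large constant. Then $\delta_k=o(q/D^2)$.

**Two priors.** Let $\iota,\iota'$ be Binomial$(D,1/2)$ variables. They are independent under $G_0$. Under $G_1$ they are further conditioned to have equal parity. Put $\alpha_i=2+i/D$ and $\beta_i=i/D-1/2$. Let $\theta=(\alpha,\beta,0,\dots,0)$ with $\alpha=\alpha_\iota$ and $\beta=\beta_{\iota'}$. Finally, replace $\beta$ by $3$ independently with probability $w\in[0.4,0.6]$, to be chosen below.

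A $D$-th finite difference annihilates polynomials of degree below $D$. Hence Lemma 4.6 applies to $G_0,G_1$ with $\zeta=0$. The two priors also have the same coordinate marginals.

**The first price.** Call an RFQ *pivotal* if it is the first of its security, arrives in a round $t\le M$, is contested, and has $x=e_2$. Let $Q_a^t(p)$ be the least regret under $G_a$ given such an RFQ priced at $p$. Let $L_a^t(p)$ be the regret after RFQ $k$ of the rule "$p$, then greedy". Let $F(p)$ be the analogue of $Q_0^t(p)$ when there are exactly $k$ RFQs.

We have $\Pr(N<k)\le e^{-cD^2}$. Proposition 4.4 and Lemma 4.6 therefore give
$$Q_a^t(p)=F(p)+L_a^t(p)+O(\delta_k),\qquad a=0,1. \tag{5}$$

Put $I_{\rm lo}=[0,0.55]$ and $I_{\rm hi}=[0.7,1]$. The next lemma, proved in Appendix A.3, shows that only $G_1$ rewards a low first price in the long run.

**Lemma 5.1.** There is a constant $c_1>0$ such that, with $\Gamma=c_1q/D^2$ and uniformly in $w$ and $t$:

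(a) $|L_0^t(p)-L_0^t(p')|=o(\Gamma)$ for all $p,p'$.

(b) $L_1^t(p)-L_1^t(p')\ge2\Gamma$ for $p\in I_{\rm hi}$ and $p'\in I_{\rm lo}$.

**Creating a tie.** Let $m_w(p)$ be the expected reward at the pivotal RFQ. Later plug-in prices cost $O(q\log k)$ in total. So $F(p)=\text{const}-m_w(p)+o(1)$, where the constant depends on $w$ but not on $p$.

Direct evaluation gives $m_w(p)\le p$ and $m_w(0.49)\ge0.489$. It also gives $|m_w(p)-(1-w)p|\le10^{-3}$ for $p\ge0.55$. Consequently:

- every $p\in(0.55,0.7)$ has $F(p)\ge\inf F+0.03$;
- $\inf_{I_{\rm lo}}F-\inf_{I_{\rm hi}}F$ exceeds $0.03$ at $w=0.4$, and is below $-0.03$ at $w=0.6$.

The last difference is continuous in $w$. Choose $w$ so that it equals $\Gamma$. By (5) and Lemma 5.1,
$$Q_0^t(p)\ge\inf Q_0^t+\tfrac\Gamma2\quad(p\notin I_{\rm hi}),\qquad Q_1^t(p)\ge\inf Q_1^t+\tfrac\Gamma2\quad(p\in I_{\rm hi}). \tag{6}$$

**The market.** Draw the $M$ parameters independently from $G_a$. Applying one rule separately to every security shows that $\mathbb E_a\operatorname{OPT}\le MB(G_a)$. Conversely, any policy induces a rule for each security, with the other securities acting as randomization.

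Let $U$ count the pivotal RFQs, and $U_{\rm hi}$ those priced in $I_{\rm hi}$. By (6),
$$\sum_{a=0,1}\mathbb E_a[\operatorname{Reg}-\operatorname{OPT}]\ge\frac\Gamma2\big(\mathbb EU-\mathbb E_0U_{\rm hi}+\mathbb E_1U_{\rm hi}\big).$$
A security receives more than $D$ RFQs in the first $M$ rounds with probability at most $1/D!$. By Lemma 4.6, the two laws of these rounds are within total variation
$$M\big(CD^de^{-cD}+1/D!\big)\le1/M$$
when $C_0$ is large. Hence $|\mathbb E_0U_{\rm hi}-\mathbb E_1U_{\rm hi}|\le1$. Since $\mathbb EU\ge cqM$, one of the two excess regrets is at least $cq^2M/D^2$. ∎

### 5.2 Proof of Theorem 3.5(b)

Take $q=1$ and draw the parameters independently and uniformly from $[2,3]^d$. By Lemma 4.2(a), the bound $|dp^\star/db|\ge c$, fact (B6) and Jensen's inequality, any policy $\pi$ has expected gap at least $c/(1+t/M)$ in round $t$.

Let the oracle follow $\pi$ until round $T_1=\lceil M^{1+2/d}\rceil$. Afterwards, let it price each security as if its parameter were the list element nearest to $\hat\theta_s$.

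This element is within $2|\hat\theta_s-\theta|$ of $\theta$, and is wrong only if another parameter lies in that ball. The other parameters are independent of $(\theta,\hat\theta_s)$. The expected gap at the $s$-th RFQ is therefore
$$\lesssim M\,\mathbb E|\hat\theta_s-\theta|^{d+2}\lesssim Ms^{-1-d/2}.$$
In round $t$, the count $s-1$ is Binomial$(t-1,1/M)$, so the gap is $\lesssim M(M/t)^{1+d/2}$. Its sum over $t>T_1$ is $O(M)$. Over the same rounds $\pi$ loses at least $cM\log(T/T_1)-C$. Subtracting proves the claim. ∎

## 6. Concluding Remarks

Below the horizon $M^{1+2/d}$, no model of similarity is needed: one policy approaches the best symmetric policy on every market. The loss per security decays like $1/\log^2M$, up to powers of $\log\log M$, and in the worst case no faster.

Our setting is narrower than that of [11] in two respects. All securities share one arrival rate and one context law, which makes their labels interchangeable. The dimension is fixed, and we do not track the constants. Algorithm 1 establishes a rate and is not designed for efficient computation. Unequal arrival rates and the exact price for $n\ll\log^2M$ remain open.

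## Appendix A. Omitted Proofs

### A.1 Proofs regarding one security

**Proof of Lemma 4.1.** We have $\psi'\le-c$ on the range of indices. By Assumption 3.1 and Hoeffding's inequality, the objective is $cs$-strongly convex outside an event of probability $Ce^{-cs}$. Then $|\hat\theta_s-\theta|$ is at most $C/s$ times the norm of the gradient at $\theta$. That gradient is a sum of independent, bounded, centered vectors.

Hoeffding's inequality and the boundedness of $\Theta$ give the tail bound. The moment bound follows from $v_s\le\mathbb E[|\hat\theta_s-\theta|^2\mid\mathcal F_s]$. ∎

**Proof of Lemma 4.2.** By Taylor's formula, $r^\nu-r(\cdot,\bar b)$ has first derivative $O(v)$ and second derivative $O(\sqrt v)$. For small $v$, the function $f=\partial_pr^\nu$ therefore satisfies $f'\le-\kappa/2$ wherever $|f|\le\kappa/2$.

If $p^\nu<1$, then $f(p^\nu)\le0$, and on $[p^\nu,1]$ the function $f$ cannot rise above the line $-\frac\kappa2(p-p^\nu)$. The left side is symmetric. Integration gives (a).

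Next let $f_1,f_2$ have maximizers $p_1,p_2$. Suppose $f_1$ satisfies (a) and $f_1-f_2$ is $\zeta$-Lipschitz. Then
$$c(p_1-p_2)^2\le[f_1(p_1)-f_1(p_2)]+[f_2(p_2)-f_2(p_1)]\le\zeta|p_1-p_2| .$$
So $|p_1-p_2|\lesssim\zeta$ and both brackets are $O(\zeta^2)$. The pair $(r^\nu,r^{\nu'})$ gives (b), and the pair $(r(\cdot,b),r^\nu)$ gives (c).

For (d), the bound on the mixed derivative, together with (a) and (b), gives
$$\operatorname{gap}(p,b')-\operatorname{gap}(p,b)\lesssim|b-b'|\,|p-p^\star(b')|\lesssim|b-b'|\Big(\sqrt{\operatorname{gap}(p,b)}+|b-b'|\Big).$$
Young's inequality completes the proof. ∎

**Proof of Lemma 4.3.** (a) Given $\mathcal F_s$ and $\theta$, the yields that $\pi$ missed are independent normals, conditioned to exceed their thresholds. The rule $\pi'$ examines them in order. It reveals a missed yield $y>u$ when $y\le u'$, where $u'$ is determined by $\mathcal F_s$ and what was revealed before.

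Let $\lambda_b$ be the hazard rate of $\mathcal N(b,\sigma^2)$. The divergence between the laws of one such observation under indices $b$ and $b'$ is
$$\mathbb E_b\Big[\mathbf 1\{y\le u'\}\Big(\log\frac{\lambda_b}{\lambda_{b'}}-1+\frac{\lambda_{b'}}{\lambda_b}\Big)(y)\;\Big|\;y>u\Big].$$
The logarithmic derivative of the standard normal hazard is its mean excess function, which is bounded on every right half-line. So $|\log(\lambda_b/\lambda_{b'})|\lesssim|b-b'|$ on $[\underline u,\infty)$. The display is thus $\lesssim(b-b')^2\Pr_b(y\le u'\mid y>u)$.

Let $V\le s$ be the number of yields revealed, so that $\mathbb EV=\Delta_s$. Choose $z^2=C\ell_s/s$ with $\Pr(|\hat\theta_s-\theta|>z)\lesssim s^{-6}$. Apply fact (B1) given $\mathcal F_s$, using the law under $\hat\theta_s$ as reference. With the chain rule this gives
$$\mathbb E\,\mathrm{KL}(\nu_s^\vee\|\nu_s)\lesssim\mathbb E\big[|\hat\theta_s-\theta|^2V\big]\lesssim z^2\Delta_s+s^{-5}.$$
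Testing against Lipschitz functions that vanish at $\hat\theta_s$ gives
$$\mathcal W(\nu_s,\nu_s^\vee)\lesssim z\operatorname{TV}(\nu_s,\nu_s^\vee)+(\nu_s+\nu_s^\vee)\{|\theta-\hat\theta_s|>z\}.$$
Squaring and applying Pinsker's inequality proves the first claim.

For the second, $\rho_s-\rho_s^\vee$ is the expected loss, on $\{s\le N\}$, from quoting $p^{\nu_s}$ when the posterior is $\nu_s^\vee$. It vanishes on uncontested RFQs. The variance of $\nu_s^\vee$ exceeds $v_0$ with probability $O(s^{-4})$. Since $\omega_s$ is independent of the past, Lemma 4.2(b) gives the bound.

(b) For $s>j$, RFQ $s$ is won by exactly one rule with probability $\lesssim\mathbb E[|p_s-p_s'|;\text{contested}]$. Compare $p_s$ with $p^{\nu_s}$ by Lemma 4.2(a). Compare both greedy prices with $p^{\nu_s^\vee}$ by Lemma 4.2(b) and part (a). In either direction $\Delta_s\le1+\Xi_s$, so
$$\Xi_{s+1}-\Xi_s\lesssim\sqrt{qg_s}+\frac{q\ell_s}s\sqrt{1+\Xi_s}.$$
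The sequence $\Xi_s$ is nondecreasing. Summing gives
$$\Xi_s\lesssim\sum_{j<i<s}\sqrt{qg_i}+q\ell_s^2\sqrt{1+\Xi_s},$$
and solving this inequality proves (b). ∎

**Proof of Proposition 4.4.** Let $\pi^j$ copy $\pi$ for $j$ RFQs and then be greedy. Let $\pi'$ be either $\pi^j$, or the always-greedy rule with $j=1$. In the second case the first RFQ adds at most $q$ to $\Delta_s$.

For $m\ge j$, sum Lemma 4.3 over $s>m$, in both directions. For $i>m$ use the inequality $Cq^{3/2}\ell_i^2\sqrt{g_i}/i\le\frac12g_i+C'q^3\ell_i^4/i^2$. With $g_i=g_i(\pi)$, the result is
$$\sum_{s>m}|\rho_s(\pi)-\rho_s(\pi')|\le C\delta_m+\frac{Cq^{3/2}\ell_m^2}m\sum_{j<i\le m}\sqrt{g_i}+\frac12\sum_{i>m}g_i. \tag{7}$$

Suppose $R_H(\pi)\le B_H+\zeta$, where $H=k$ or $H=\infty$. Apply (7) to $\pi^H$ and $\pi^j$ with $m=j\le k$. Since $R_H(\pi^j)\ge B_H$, we get
$$\sum_{j<s\le H}g_s\le2\zeta+C\delta_j\le2\zeta+Cq\ell_j^6/j .$$
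Cauchy–Schwarz on dyadic blocks then gives $\sum_{1<i\le k}\sqrt{g_i}\lesssim\sqrt{k\zeta}+\sqrt q\,\ell_k^4$. Now apply (7) to $\pi$ and the always-greedy rule with $m=k$:
$$\Big|\sum_{s>k}\rho_s(\pi)-L_k\Big|\le C(\delta_k+\zeta)+\frac12\sum_{s>k}g_s .$$

Recall that $R=R_k+\sum_{s>k}(\rho_s+g_s)$. Taking $H=\infty$ and $\zeta\to0$ gives $B\ge B_k+L_k-C\delta_k$. Taking $H=k$ gives $R\le B_k+L_k+C(\delta_k+\zeta)$ for every rule as in the statement. Such rules exist for every $\zeta>0$, so both claims follow. ∎

### A.2 Proofs regarding the statistical perspective

**Proof of Lemma 4.5.** For one security, let $X_s,\tilde X_s,\hat X_s$ be the sums of the first $s$ gaps, evaluated at $\theta$, at $[\theta]$ and at the running estimates $\hat\theta_i$ respectively. Put $Y=\min(\tilde X_N,1/\eta)$. Let $\underline Y$ be the infimum of $\mathbb EY$ over rules.

*Part (i): truncation.* Let $S=\sum_{s\le N}(|\hat\theta_s-\theta|^2+h^2)$. By Lemma 4.1 and (1), $\mathbb ES^2\lesssim\log^2M$.

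Take any rule with $\mathbb EY\le B(G)$, and note that $B(G)\lesssim\log M$. Follow it up to the first RFQ $\tau$ with $\hat X_\tau>1/(8\eta)$, and then switch to plug-in prices. Set $\tau=N$ if there is no switch.

Lemma 4.2(d) gives $\tilde X_\tau\le1/(2\eta)+CS$, and hence $\tilde X_\tau\le Y+C\eta S^2$. It also gives $\hat X_\tau\le2\tilde X_N+CS$. So a switch has probability $\lesssim\eta\,\mathbb E(Y+S)\lesssim\eta\log M$. The gaps after a switch sum to at most $CS$. Therefore
$$B(G)\le(1+\eta)\mathbb E\tilde X_\tau+\frac{Cnh^2}\eta+C\sqrt{\mathbb ES^2\Pr(\text{switch})}\le\mathbb EY+C\sqrt\eta\log^2M .$$
Thus $\underline Y\ge B(G)-C\sqrt\eta\log^2M$.

*Part (ii): independent parameters.* Fix a policy and put $\mu=\eta^3$. Under $\mathbb Q$, let the parameters be independent with law $G$. They remain independent given the market history.

Let $U_t^j$ be the supremum, over continuation rules, of the conditional mean of $e^{-\mu Y_j}$ given the history of security $j$ through round $t$. Then $e^{-\eta^2}\le U^j_t\le1$ and $U_0^j\le1-\mu\underline Y+\eta^4$.

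Given the past, let $a_j$ be the value of $U_t^j$ if $Z_t\ne j$. Let $a_j(1+z_j)$ be its mean if $Z_t=j$. Then $|z_j|\lesssim\eta^2$, and Bellman's inequality reads $U_{t-1}^j\ge a_j(1+z_j/M)$. Hence
$$\mathbb E_{\mathbb Q}\Big[\prod_jU_t^j\;\Big|\;\text{past}\Big]=\Big(1+\frac1M\sum_jz_j\Big)\prod_ja_j\le e^{C\eta^4/M}\prod_jU_{t-1}^j .$$
Iterating, and using $n\le M$, gives
$$\log\mathbb E_{\mathbb Q}\,e^{-\mu\sum_jY_j}\le-\mu M\underline Y+C\eta^4M .$$

*Part (iii): change of measure.* Under $\mathbb P$, let the parameters be a uniform permutation of $\boldsymbol\theta$. The rounded parameters then have their $\mathbb Q$-law conditioned on the empirical law being $[G]$. By fact (B4), this event has probability at least $(M+1)^{-K}$. Given the rounded parameters, the true ones differ by $O(h)$ under the two laws.

The joint laws of the rounded parameters and the history thus satisfy
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le K\log(M+1)+CTh^2\lesssim\eta^6M\log M .$$
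By fact (B3), $\mathbb E_{\mathbb P}\sum_jY_j\ge M\underline Y-C\eta M$. Finally, Lemma 4.2(d) gives $Y\le(1+\eta)X_N+CNh^2/\eta$ for each security. Combining this with part (i) proves the lemma. ∎

**Proof of Lemma 4.6.** For an event $E$, the function $f(\theta)=P_\theta^k(E)$ extends to an entire function. The Gaussian density gives
$$|f(\theta)|\le\exp\big(k|\operatorname{Im}\theta|^2/2\sigma^2\big).$$
Expand $f(W\cos\varphi_1,\dots,W\cos\varphi_d)=\sum_{m\in\mathbb Z^d}a_me^{\mathrm i\langle m,\varphi\rangle}$. Shifting each contour by $\pm\tau$, with $0<\tau\le1$, gives $|a_m|\le\exp(Ck\tau^2-\tau\|m\|_1)$.

The terms with $\|m\|_\infty\ge D$ thus sum to at most $C\tau^{-d}\exp(Ck\tau^2-\tau D)$. Take $\tau=c\min(1,D/k)$. The remaining terms are products of Chebyshev polynomials of degree below $D$, with $|a_m|\le1$. Their monomial coefficients have absolute sum at most $C^D$. Integrating against $G-H$ proves the claim. ∎

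**Proof of Lemma 4.7.** Restrict prices to multiples of $k^{-2}$. Rounding a price down loses $O(k^{-2})$ in expected reward and loses no feedback. The restriction therefore costs $O(1/k)$.

Let $V_s$ be the optimal reward from RFQs $s,\dots,k$, as a function of the history and the current round, before $\omega_s$ is seen. Let $Q_s$ be the corresponding value of a context and a price. Split the stored contexts into $k$ batches of size $k^{10}$. Define $\hat V_s,\hat Q_s$ by the same backward induction, with the law of $\omega_s$ replaced by the empirical law of batch $s$. The plan maximizes $\hat Q_s$, which is defined at every context.

Take $L^a$ norms over the batches, with $a=2k^2$. Let $\zeta_s$ be the supremum over histories of $\|\hat V_s-V_s\|_a$. At each fixed argument, $\|\hat Q_s-Q_s\|_a\le\zeta_{s+1}$. A maximum over $k^2+1$ prices increases this bound by a factor of at most $e^{1/k}$. Batch $s$ is independent of $\hat Q_s$, so Hoeffding's inequality gives
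$$\zeta_s\le e^{1/k}\zeta_{s+1}+Ck\sqrt{a/k^{10}} .$$
Hence $\zeta_s\lesssim k^{-2}$.

The plan loses at most $2\sum_s\mathbb E\max_p|\hat Q_s-Q_s|$, evaluated along its own path. Fix the security's contexts, yields and clock, which are independent of the batches. At most $(k^2+1)^k\le e^a$ price sequences are possible. Each term is therefore at most $e\,\zeta_{s+1}$, and the total is $O(1/k)$. ∎

### A.3 Proof of Lemma 5.1

(a) Under $G_0$ the coordinates are independent. Greedy prices in direction $e_1$ thus do not depend on the first price. Directions $e_3,\dots,e_d$ carry no regret.

In direction $e_2$, the optimal price depends only on whether $\beta=3$. By Lemma 4.1 this can be decided with error probability $Ce^{-cs}$, and the greedy price does at least as well. That direction contributes $O(e^{-ck})=o(\Gamma)$.

(b) Let $\pi,\pi'$ start with $p,p'$ and then be greedy. The first RFQ is never won by $\pi$ alone. Lemma 4.3 therefore gives
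$$\sum_{s>k}\big(\rho_s(\pi')-\rho_s^\vee\big)\lesssim\delta_k=o(q/D^2).$$
Also $\rho_s(\pi)\ge\rho_s^\vee$ for all $s$. It suffices to find a constant $A$ such that
$$\rho_s(\pi)-\rho_s^\vee\ge cq/D^4\qquad\text{for }AD^2\le s\le2AD^2. \tag{8}$$
Our assumption on $T$ ensures $\Pr(N\ge s)\ge1/2$ in this range. Neither rule uses the clock.

*Part (i): reduction to a covariance.* Let $p_s$ be the price that $\pi$ would quote at RFQ $s$ if it were contested with $x=e_1$. Put
$$f(\alpha)=\partial_pr(p_s,\alpha),\qquad a(\beta)=\Pr\nolimits_\beta\big(y_1\le2.5\mid y_1>u(p)\big).$$
Here $1\le u(p)<2$ and $u(p')>2.5$. The normal hazard is strictly increasing, so $a'\le-c$ on $[-1/2,1/2]$.

Suppose $\pi$ lost the first RFQ and $p_s$ is bounded away from $0$ and $1$. Then $\int f\,d\nu_s=0$. A gradient step from $p_s$ gains at least $c(\int f\,d\nu_s^\vee)^2$ under $\nu_s^\vee$. Since $\pi'$ observes whether $y_1\le2.5$,
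$$\operatorname{Cov}_{\nu_s}\big(f(\alpha),a(\beta)\big)=\mathbb E\Big[\mathbf 1\{y_1\le2.5\}\int f\,d\nu_s^\vee\;\Big|\;\mathcal F_s\Big].$$
By Cauchy–Schwarz, the conditional expected gain is at least $c\operatorname{Cov}^2$. The relevant context has probability $q/d$. So (8) follows if, with probability at least $c$, the two suppositions hold and $|\operatorname{Cov}|\ge c/D^2$.

*Part (ii): an ambiguous event.* The log-likelihood of the first $s-1$ RFQs has the form $l_1(\alpha)+l_2(\beta)$. In its own coordinate, an uncontested RFQ contributes a quadratic with second derivative $-\sigma^{-2}$. A contested RFQ contributes a function with second derivative in $[-\sigma^{-2},0]$.

Take $i,i'$ of equal parity, both within $\sqrt D$ of $D/2$. Let $E_{i,i'}$ be the event that:

- $\pi$ lost the first RFQ;
- each of $e_1,e_2$ had at least $s/(2d)$ uncontested RFQs;
- $|l_1(\alpha_{i+1})-l_1(\alpha_i)|\le A^{2/3}$ and $|l_2(\beta_{i'+1})-l_2(\beta_{i'})|\le A^{2/3}$.

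First let the true parameter be the midpoint of $(\alpha_i,\beta_{i'})$ and $(\alpha_{i+1},\beta_{i'+1})$. The first condition has probability at least some $c_0>0$, independent of $A$. The second has probability $1-o(1)$.

Each difference in the third condition equals $1/D$ times the score at the midpoint, up to $O(D^{-2})$ per contested RFQ. The score is a martingale with variance at most $s/\sigma^2$. So each difference has mean absolute value at most $C\sqrt A+o(1)$. For large $A$, Markov's inequality shows that $E_{i,i'}$ has probability at least $c_0/2$.

The likelihood ratio of the midpoint to $(\alpha_i,\beta_{i'})$ has second moment at most $e^{CA}$ under the latter. By Cauchy–Schwarz, $E_{i,i'}$ has probability at least $c_0^2e^{-CA}/4$ under $(\alpha_i,\beta_{i'})$. These atoms have total $G_1$-mass at least $c$. Hence the union of the events $E_{i,i'}$ has probability bounded below.

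*Part (iii): the posterior on $E_{i,i'}$.* Put $\lambda_m=\binom Dm e^{l_1(\alpha_m)}$. The second differences of $\log\lambda_m$ are at most $-cA$, and $|\log(\lambda_{i+1}/\lambda_i)|\le A^{2/3}+1$. For large $A$ and $m\ge1$, it follows that
$$\max(\lambda_{i-m},\lambda_{i+1+m})\le e^{-cAm/2}\min(\lambda_i,\lambda_{i+1}).$$
The same holds for $\beta$. By strong concavity of $l_2$, the atom $\beta=3$ has relative weight at most $e^{-cs}$.

Given the parity of $\iota$, the variables $\alpha$ and $\beta$ are independent under $\nu_s$. Both parities have posterior probability at least $ce^{-2A^{2/3}}$. Given the parity of $i$, the mean distance from $(\alpha,\beta)$ to $(\alpha_i,\beta_{i'})$ is $O(e^{-cA}/D)$. Given the other parity, the same holds for $(\alpha_{i+1},\beta_{i'+1})$.

By Lemma 4.2(b), $p_s=p^\star(\alpha_i)+O(1/D)$. So $p_s$ is bounded away from $0$ and $1$, and $f'\le-c$ near $\alpha_i$. The derivative bounds on $f$ and $a$ do not depend on $A$. For large $A$, the conditional means of $f$ under the two parities therefore differ by at least $c/D$, and so do those of $a$.

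The covariance is the product of these two differences and the two parity probabilities. With $A$ now fixed, its absolute value is at least $c/D^2$. ∎

### A.4 Proof of Proposition 3.6

The proof of Lemma 4.5 does not use censoring. It also applies to consecutive arrivals, where $\prod_jU_t^j$ is a supermartingale given the order of the securities. So it suffices to attain $MB(G)+M^{1-c}$. Take $k=\lceil\eta^{-1/2}\rceil$.

(a) All rules now have the same posteriors, so $R-B=\sum_sg_s$. Omit steps 1 and 3 of Algorithm 1 and use uncensored records. For $s\le k$, quote the greedy price under the prior $\hat G_s$, or the plug-in price if $\hat G_s$ is unavailable.

The reward at RFQ $s$ is a bounded function of $s$ observations. So (3) and Pinsker's inequality give $\mathbb Eg_s\lesssim\eta$ for $s\le k$. For $s>k$, bound (4) applies unchanged. The loss per regular security is $O(\sqrt\eta)$.

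(b) Use the first $k^{11}$ securities to collect contexts, quoting plug-in prices. Use the next $N_1$ as pilots. Since $k^{11}\le N_1$, the overhead is $O(\eta M\log M)$ and (3) still holds. Every $\hat G_s$ with $s\le n$ is ready before the first regular security arrives.

Plan under $\hat G_{\min(k,n)}$. By (3), Pinsker's inequality and Lemma 4.7, the plan loses $O(k\eta+1/k)$. Bound (4) and Proposition 4.4 then give a loss of $O(\sqrt\eta\log^6M)$ per regular security. ∎

## Appendix B. Standard Results and Facts

Besides Hoeffding's and Pinsker's inequalities, the chain rule and data processing, we use the following. See [3] for the information-theoretic background.

**(B1)** If $Y$ has law $P_\theta$ given $\theta$, then $I(\theta;Y)\le\mathbb E\,\mathrm{KL}(P_\theta\|Q)$ for every law $Q$. The left side equals the expected divergence of the posterior from the prior.

**(B2)** $|\mathbb E_Pf-\mathbb E_Qf|^2\le2(\mathbb E_Pf^2+\mathbb E_Qf^2)\,\mathrm{KL}(P\|Q)$. This follows from Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$.

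**(B3)** For bounded $f$, $\mathbb E_Pf\le\log\mathbb E_Qe^f+\mathrm{KL}(P\|Q)$.

**(B4)** Let $H$ be a law on $K$ points with weights in $M^{-1}\mathbb Z$. Then $M$ independent draws from $H$ have empirical law $H$ with probability at least $(M+1)^{-K}$.

**(B5)** Increasing functions of distinct coordinates of a multinomial vector are negatively correlated [14].

**(B6)** Let $b$ be uniform on a unit interval and observed $s$ times with independent $\mathcal N(0,\sigma^2)$ noise. Every estimator has mean squared error at least $[2\pi e(1+s/(12\sigma^2))]^{-1}$. This follows because a Gaussian maximizes entropy for a given variance.
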